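# Recovering Every Personalized Sparse Model: Layered Attention Lasso and the Limits of a Single Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention lasso reports a separate sparse linear model for each test point. Its guarantees require independent features, fewer features than observations, no interactions, and one support shared by all test points. We give a procedure that needs none of these. Suppose that at most $s$ of $p$ features affect the response at any one point, and that these features may change from point to point. *Layered attention lasso* fits lassos on successively narrower neighborhoods. For fixed $s$ it runs in polynomial time and recovers local supports and signs at all test points simultaneously, with dependent features and $\log p=o(n)$. The coefficient size it requires is optimal, and is the same as if there were a single global support. When the order of interactions is bounded, $s$ may grow as a power of $n$. We also show what is lost by using one neighborhood per test point. Any tree with linear leaves can be forced to behave as in dimension $s(s+1)/2$. Softmax forest-proximity neighborhoods likewise have an effective dimension at least of order $s^2$, for every forest and every temperature.

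## 1 Introduction

Suppose a response has mean
$$f(x)=g_2(x_1)\,x_2+g_3(x_1)\,x_3,$$
where $g_2$ and $g_3$ are smooth and have disjoint supports. Depending on a patient's value of $x_1$, either $x_2$ matters or $x_3$ does. With more such terms, each patient still has a two-feature model, although many features matter to someone. We would like to tell every patient which features matter to them, and in which direction.

The local linear model at $x$ has coefficient vector $\nabla f(x)$ and support
$$S(x)=\{j:\partial_jf(x)\ne0\}.$$
Craig, Chatterjee and Tibshirani (2025) estimate it by *attention lasso*, a lasso weighted by the softmax of random forest proximity to $x$. They prove support and sign recovery for a single-tree variant. In their model $f$ is additive, the features are independent, $p\log n=o(n)$, and $S(x)$ does not depend on $x$. They list interactions, differing supports and dependent features as outside their analysis.

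This paper treats all three together, in high dimension. Its contributions are:

1. We introduce layered attention lasso and prove that it recovers the local supports and signs at every query on one event of high probability (Theorem 4.2). We assume no impurity decrease, irrepresentability or restricted eigenvalue condition, and no bound on the number of subgroups.
2. We show that the required coefficient size is optimal, even among functions with a single global support (Theorem 4.3).
3. We prove lower bounds for every tree with linear leaves (Theorem 4.4) and for every neighborhood built from forest proximity (Theorem 4.5). In both, the effective dimension is at least quadratic in $s$.

Section 2 describes the method and Section 3 reviews related work. Section 4 states the guarantees and Section 5 discusses them. All proofs are in the Appendix.

## 2 Layered attention lasso

### 2.1 Neighborhoods and features

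We observe $(X_i,Y_i)_{i\le n}$ with $X_i\in[0,1]^p$. A function has *order* at most $m$ if it is a sum of functions of at most $m$ coordinates each. The method takes a bound $s$ on $|S(x)|$, a bound $m$ on the order of $f$, and a smoothness $\alpha>1$. The choice $m=s$ is always valid (Proposition 4.1). Put
$$\ell=\log(np),\qquad K=\lceil (n/\ell)^{1/(2\alpha+m)}\rceil,\qquad \delta=K^{-\alpha},\qquad r=\lceil\alpha\rceil .$$

Divide $[0,1]$ into $K$ equal closed intervals. A *slab over* $U\subseteq\{1,\dots,p\}$ is a set
$$A=\{x:x_j\in I_j\text{ for }j\in U\},$$
where each $I_j$ is one of these intervals. For $V\subseteq U$, let $A^V$ be the wider slab that keeps only the constraints in $V$. Slabs are our hard-attention neighborhoods.

Let $G=\{0,1/(rK),\dots,1\}$. For $z\in G$, let $\phi_z$ be the continuous function that is a polynomial of degree at most $r$ on each interval, equals one at $z$, and vanishes on the rest of $G$. A *pattern* is a point $v\in G^p$ whose number $|v|$ of nonzero coordinates is at most $m$. Define
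$$\Phi_v(x)=\prod_{j\in\operatorname{supp}v}\phi_{v_j}(x_j).$$
The fitted function has the form $\hat f=\sum_v\hat\theta_v\Phi_v$.

For a slab $A$ over $U$ and $|U|\le t\le m$, the dictionary $\mathcal D(A,t)$ consists of the functions
$$\Psi(x)=K^{|v|}\,\Phi_v(x)\prod_{j\in U}\phi_{z_j}(x_j),$$
where $z_j\in G\cap I_j$, the support of $v$ avoids $U$, and $|v|\le t-|U|$.

### 2.2 The procedure

Each layer narrows the neighborhoods by one coordinate and fits what the wider neighborhoods left unexplained. The constants $C_1,\dots,C_4$ are chosen, in that order, in the proof.

**Algorithm 1 (Layered attention lasso).** Start with $\hat\theta=0$ and $\rho=2^mL$, where $L$ bounds $|f|$. While $\rho\ge C_4\delta$, set $\varepsilon=\rho/C_3$, perform the following sweep, and then halve $\rho$.

For $t=m,m-1,\dots,0$:

1. **Fit the layers.** Let $g=\sum_v\hat\theta_v\Phi_v$. For $k=0,\dots,t$, take a batch of $\lceil K^m\ell/\varepsilon^2\rceil$ unused observations. For each slab $A$ over a set $U$ of size $k$, and each batch point in $A$, form
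$$R_i=Y_i-g(X_i)-\sum_{V\subsetneq U}\hat h_{A^V}\big(X_i^{U\setminus V}\big).$$
Here $X_i^W$ is $X_i$ with its coordinates in $W$ replaced by independent uniforms. Regress $R_i$ on $\mathcal D(A,t)$ by least squares, with the $\ell_1$ norm of the coefficients at most $C_1\rho$. Clip the fit to $[-C_1^2\rho,C_1^2\rho]$ and call it $\hat h_A$.

2. **Update and threshold.** For $|U|=t$, the fits on the slabs over $U$ together define a function $\hat h_U$ of $x_U$, with either value used on shared boundaries. For each pattern $v$ with support $U$, add
$$\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\hat h_U(v_V,0_{U\setminus V})$$
to $\hat\theta_v$. Then set $\hat\theta_v$ to zero if its magnitude is at most $\tau_t=C_2^{\,m-t+1}\sqrt{\rho\varepsilon}$.

Return $\hat f$ and the personalized coefficients
$$\hat\beta_j(x)=\partial_j\hat f(x)\,\mathbf 1\{|\partial_j\hat f(x)|>\lambda\},$$
with $\lambda$ as in Theorem 4.2. Either one-sided derivative may be used at a knot.

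**Remark 2.1.** *Computational cost.* There are $(np)^{O(m)}$ lasso problems, each with $(np)^{O(m)}$ columns. It suffices to solve each to within $\varepsilon^2$ in mean squared error. The model class contains smoothed versions of noisy parities on $m$ features, for which no algorithm with running time $p^{o(m)}$ is known.

## 3 Related work

### 3.1 Local variable selection

The rodeo (Lafferty and Wasserman, 2008) and the local lasso of Bertin and Lecué (2008) localize in all coordinates, which limits $p$ to about $\log n$. The nearest-neighbor lasso of Ausset, Clémençon and Portier (2021) estimates sparse gradients, with an exponent that depends on $p$. Craig, Huang and Panigrahi (2026) develop a further method that produces interpretable local models.

### 3.2 High-dimensional nonparametric regression

Yang and Tokdar (2015) and Jeong and Ročková (2023) obtain optimal or nearly optimal integrated risk under global sparsity constraints. Gregory, Mammen and Wahl (2021) treat inference for components of sparse additive models, the case $m=1$. Kohler, Krzyżak and Langer (2022) let the active features differ among finitely many regions, in fixed dimension and for integrated risk.

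### 3.3 Trees and forests

Xu, Cai and Tan (2026) prove simultaneous pointwise rates for CART under sufficient impurity decrease, with a sparse global set of relevant features. Tan, Agarwal and Yu (2022) show that leaf averaging incurs dimension $s$ on additive functions of $s$ fixed features. Theorems 4.4 and 4.5 identify a larger loss that comes from changing supports. The ideas borrowed in the proofs are credited in Section A.1.

## 4 Theory

**Data model.** The observations are i.i.d. with $Y=f(X)+\xi$, where $\mathbb E[e^{u\xi}\mid X]\le e^{\sigma^2u^2/2}$ for all $u$. Let $n,p\ge2$, $\ell\le n$ and $1\le m\le s$. We assume:

- **(A1) Design.** For every $j$, the conditional density of $X_j$ given the other features lies in $[\kappa,1/\kappa]$.
- **(A2) Signal.** The function $f$ is continuously differentiable, has order at most $m$, and satisfies $|f|\le L$ and $|S(x)|\le s$ everywhere. On every axis-parallel line, its derivative of order $r-1$ is Hölder with exponent $\alpha-r+1$ and constant $L$.

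Write $\mathcal F(s,m)$ for the class in (A2). The design density is unknown and need not be smooth. For example, (A1) holds for every mixture of product densities whose marginals lie in $[\kappa,1/\kappa]$, so the features may come from latent subgroups.

The bound on the order is optional, because local sparsity already implies one.

**Proposition 4.1 (Local sparsity bounds the order).** *If $f$ is continuously differentiable and $|S(x)|\le s$ for all $x$, then $f$ has order at most $s$.*

### 4.1 Recovery at every query

**Theorem 4.2 (Simultaneous support and sign recovery).** *Assume (A1) and (A2). There are tuning constants, and a number $\gamma$ depending only on $(m,\alpha,L,\sigma,\kappa)$, such that the following holds. Put*
$$\lambda=(2s)^{\gamma}\Big(\frac{\log(np)}n\Big)^{\frac{\alpha-1}{2\alpha+m}}.$$
*Algorithm 1 uses at most $n$ observations. With probability at least $1-1/(np)$, for all $x\in[0,1]^p$ and all $j$:*

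1. *$|\hat f(x)-f(x)|\le(2s)^\gamma(\ell/n)^{\alpha/(2\alpha+m)}$ and $|\partial_j\hat f(x)-\partial_jf(x)|\le\lambda$;*
2. *if $\hat\beta_j(x)\neq0$, then $j\in S(x)$ and $\hat\beta_j(x)$ has the sign of $\partial_jf(x)$;*
3. *if $|\partial_jf(x)|>2\lambda$, then $\hat\beta_j(x)\ne0$.*

Thus no query receives a false feature, and every query whose nonzero coefficients exceed $2\lambda$ in magnitude receives its exact signed support. The intervals $\partial_j\hat f(x)\pm\lambda$ are simultaneous confidence intervals for all personalized coefficients. For fixed $m$, the threshold tends to zero even when $s$ grows as a small power of $n/\ell$.

**Theorem 4.3 (Optimality).** *Let $p\ge2m$, let $X$ be uniform, and let the noise be independent $N(0,\sigma^2)$. There is $c=c(m,\alpha,L,\sigma)>0$ with the following property. For every selection rule $\hat S(\cdot)$, there is an $f\in\mathcal F(s,m)$, depending on only $m$ features, for which with probability at least $1/4$ some query either receives a false feature or misses a feature with*
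$$|\partial_jf(x)|\ge c\,(\ell/n)^{(\alpha-1)/(2\alpha+m)}.$$
*For fixed $s$, both rates in part 1 of Theorem 4.2 are also optimal.*

### 4.2 Comparison with a single neighborhood

The next two results take $X$ uniform and $m=s$. There, layered attention lasso has squared error $O\{(\ell/n)^{2\alpha/(2\alpha+s)}\}$ uniformly over queries.

**Theorem 4.4 (Trees).** *Let $d=s(s+1)/2$ and $p\ge d$. For every $N\ge1$ there is an $f\in\mathcal F(s,s)$ such that*
$$\|g-f\|_{L^2}^2\ge c\,N^{-2\alpha/d}$$
*whenever $g$ is affine, or clipped affine, on each leaf of an axis-aligned tree with at most $N$ leaves. Here $c=c(s,\alpha,L)>0$.*

Taking $N=n$ covers every tree with nonempty leaves, however it is grown and however its linear models are fitted. The resulting rate is polynomially slower than that of Theorem 4.2 once $s(s-1)>4\alpha$. For $\alpha=2$ and $s=10$, the two exponents are $4/55$ and $4/14$.

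For forests, call a probability vector $w$ on the training points a *box attention at $x$* if it is a mixture of uniform distributions, each on the training points in some axis-aligned box containing $x$. Softmax forest proximity has this form. Indeed, if $A_1,\dots,A_B$ are the leaves containing $x$ and $1/\beta$ is the temperature, then
$$\exp\Big(\frac\beta B\sum_{b}\mathbf 1_{A_b}\Big)=\sum_{W\subseteq\{1,\dots,B\}}(e^{\beta/B}-1)^{|W|}\,\mathbf 1_{\bigcap_{b\in W}A_b}.$$
We assess a neighborhood by the misfit of its best linear model plus the variance of its weighted mean:
$$\mathcal R(w)=\min_{g\text{ affine}}\sum_iw_i\{f(X_i)-g(X_i)\}^2+\sigma^2\sum_iw_i^2 .$$
For a twice continuously differentiable function of $s$ fixed features, a single box gives $\mathcal R(w)=O_P(n^{-4/(4+s)})$.

**Theorem 4.5 (Forests at any temperature).** *Fix $s\ge9$, $p\ge s^2$ and $\sigma>0$, and let $d=\lfloor s/9\rfloor^2$. There are $c>0$, functions $f_n\in\mathcal F(s,s)$ and query sets of volume at least $c$ with the following property. For each such query $x$, with probability tending to one uniformly in $x$, every box attention at $x$ satisfies*
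$$\mathcal R(w)\ge c\,n^{-2\alpha/(2\alpha+d)}.$$
*This holds even if the weights are chosen with knowledge of $f_n$.*

## 5 Discussion

For fixed $s$, letting each query have its own support does not change the rate at which supports and signs can be recovered. It does change how the data should be used. Only $s$ features act at a query, but one may have to hold order $s^2$ features nearly fixed to keep other features from becoming active nearby. A single neighborhood must be narrow in all of them. Layered attention lasso never localizes in more than $m\le s$ coordinates. It uses fits from wider neighborhoods to subtract the effects of the rest.

## Appendix: Proofs

### A.1 Overview and foundations

Sections A.2 and A.3 show that $f$ has a sparse expansion whose terms are spread evenly over slabs. Sections A.4 and A.5 prove Theorem 4.2, and Sections A.6 and A.7 prove the lower bounds.

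Several ingredients are borrowed. Lemma A.1 adapts the counting argument of Nisan and Szegedy (1994). Lemma A.2(c) uses the disjoint-family step of the Erdős–Rado sunflower lemma. Lemma A.3 is a slow-rate lasso bound in the style of Greenshtein and Ritov (2004). Converting prediction error to coefficient error through conditional distributions follows Klivans and Meka (2017). Shrinking the constraint over epochs follows Agarwal, Negahban and Wainwright (2012).

The construction for Theorem 4.4 is a triangular version of the pointer function of Göös, Pitassi and Watson (2015). The combinatorial separation behind Theorem 4.5 is due, up to logarithms, to Balodis et al. (2021). We use a bucket construction recalled from Pabbaraju (2026), and we prove the properties needed. The standard concentration inequalities are in Boucheron, Lugosi and Massart (2013).

### A.2 The order of a locally sparse function

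Given points $a,b$ and a coordinate set $T$, the *corners* are the points $(b_V,a_{-V})$ for $V\subseteq T$. A corner is even or odd according to $|V|$. The *mixed difference* of $g$ over $T$ is
$$\sum_{V\subseteq T}(-1)^{|T\setminus V|}g(b_V,a_{-V}).$$
Taking $a=0$ and $b=x$ defines a function $g_T(x_T)$, and inclusion–exclusion gives $g=\sum_Tg_T$. Hence $g$ has order at most $m$ exactly when all its mixed differences over $m+1$ coordinates vanish.

Mixed differences add when a box is subdivided. By compactness, a function with order at most $m$ near every point of a compact box therefore has order at most $m$ on that box.

*Proof of Proposition 4.1.* Call a function *$s$-balanced* if, whenever $|T|=s+1$, its values at the even corners are a permutation of its values at the odd corners. This implies order at most $s$. We prove by induction on $s$ that $f$ is $s$-balanced, allowing any compact box as the domain. For $s=0$, $f$ is constant.

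Let $s\ge1$. Fix a coordinate $j$ and a value $t$ for it. Write $y$ for the other coordinates, and put $\varphi(y)=\partial_jf(t,y)$.

Suppose $\varphi(y_0)\ne0$. Then $\partial_jf\neq0$ on a box neighborhood $I\times B$ of $(t,y_0)$. For each $t'\in I$, the function $f(t',\cdot)$ has at most $s-1$ nonzero partial derivatives on $B$, so it is $(s-1)$-balanced there.

Fix a set of corners over $s$ coordinates in $B$. There are finitely many matchings of even to odd corners. So one matching preserves the values of $f(t',\cdot)$ along a sequence $t'\to t$ with $t'\ne t$, and by continuity also at $t$. It therefore preserves the difference quotients and their limit $\varphi$. Thus $\varphi$ is $(s-1)$-balanced near $y_0$.

Now fix $a\ne0$. The indicator $\mathbf 1\{\varphi=a\}$ has order at most $s-1$ near each point where $\varphi\ne0$. It vanishes near each point where $\varphi=0$. It therefore has order at most $s-1$ globally. So every nonzero value of $\varphi$ occurs equally often at even and odd corners, and $\varphi$ has order at most $s-1$.

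Integrating over $t$ shows that the mixed differences of $f$ over $s+1$ coordinates including $j$ vanish. Since $j$ was arbitrary, $f$ has order at most $s$. The same conclusion applies to $\psi\circ f$ for every smooth $\psi$. Choosing $\psi$ to be one at a given corner value and zero at the other corner values shows that $f$ is $s$-balanced. ∎

**Lemma A.1 (Few features matter on a small grid).** *Let $f\in\mathcal F(s,m)$, and let each $Q_j\subset[0,1]$ have at most $q$ points. The restriction of $f$ to $\prod_jQ_j$ depends on at most $s(q+1)^m$ coordinates.*

*Proof.* First consider a nonzero function of order at most $m$ on a product of sets of size at most $q+1$. Choose a maximal $T$ over which it has a nonzero mixed difference, so that $|T|\le m$. By maximality, that difference does not depend on the coordinates outside $T$. For every setting of those coordinates, the function is therefore nonzero for some setting of $x_T$. Hence it is nonzero on a fraction at least $(q+1)^{-m}$ of the product.

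Let $J$ be the set of coordinates on which the restriction of $f$ depends. For each $j\in J$, the mean value theorem lets us add one point to $Q_j$ so that $\partial_jf$ is not identically zero on the enlarged product. Each $\partial_jf=\sum_T\partial_jf_T$ has order at most $m$. Averaging $|S(x)|$ over the enlarged product gives $s\ge|J|(q+1)^{-m}$. ∎

### A.3 A sparse expansion

In Sections A.3–A.5, $C$ denotes a quantity bounded by $(2s)^{\gamma'}$, where $\gamma'$ depends only on $(m,\alpha,L,\sigma,\kappa)$. Once $C_1$ is fixed, $C$ may depend on it. It never depends on $C_2$, $C_3$ or $C_4$.

For a pattern $v$ with support $T$, put $\theta_v=f_T(v_T)$, so that $|\theta_v|\le2^mL$. Call $v$ *active* if $\theta_v\ne0$. Say that $v'$ *extends* $v$ if the two agree on $\operatorname{supp}v$.

**Lemma A.2 (Approximation, overlap and spread).**

- *(a) $\|f-\sum_v\theta_v\Phi_v\|_\infty\le C\delta$.*
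- *(b) $\sum_{v\text{ active}}|\Phi_v(x)|\le C$ for all $x$.*
- *(c) Each pattern has at most $CK^k$ active extensions with exactly $k$ additional nonzero coordinates.*

*Proof.* The function $f_T$ vanishes when any of its arguments is zero. So $\sum_{\operatorname{supp}v=T}\theta_v\Phi_v$ is its tensor-product Lagrange interpolant. The sections of $f_T$ have Hölder constant at most $2^mL$. Interpolating one coordinate at a time gives an error of at most $C\delta$ for each $T$.

Fix $x$. Let $Q_j$ consist of $0$, $x_j$, and the $r+1$ nodes of an interval containing $x_j$. Let $J$ be the set of coordinates on which $f$ depends on $\prod_jQ_j$. If $T\not\subseteq J$, then $f_T$ vanishes on this product. In that case $f_T(x)=0$, and $\theta_v\Phi_v(x)=0$ for every $v$ with support $T$. By Lemma A.1, at most $(1+|J|)^m\le C$ sets $T$ remain. Each has at most $(r+1)^m$ patterns with $\Phi_v(x)\ne0$. This proves (a) and (b).

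For (c), fix $v$. Take a maximal family of active proper extensions whose added coordinate sets are pairwise disjoint, and let $H$ be the union of those sets. The whole family lies in $\prod_j\{0,y_j\}$ for a single $y\in G^p$. On that product $f$ depends on every coordinate in $H$, so $|H|\le s3^m$.

By maximality, every active proper extension of $v$ uses a coordinate in $H$. It therefore extends one of at most $s3^mrK$ patterns with one more nonzero coordinate than $v$. Iterating $k\le m$ times proves (c). ∎

### A.4 One lasso fit

**Lemma A.3.** *Let $(X_i,R_i)_{i\le N}$ be i.i.d. with*
$$R=h(X)+b_0(X)+b_1(X)+\zeta .$$
*Suppose $\zeta$ is conditionally centered and sub-Gaussian with proxy at most $C$, $|b_0|\le\eta$, and $|b_1|\le C$. Let the dictionary have at most $e^{C\ell}$ elements, each with $|\Psi|\le B$ and $\mathbb E\Psi^2\le B$, where $B\ge1$. Suppose $h$ is a combination of dictionary elements with coefficients of $\ell_1$ norm at most $C_1\rho$, and $|h|\le C_1^2\rho$. Finally, suppose*
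$$\rho\le2^mL,\qquad\varepsilon\le\min(1,\rho),\qquad B\ell/N\le C\varepsilon^2.$$
*Then, with probability at least $1-e^{-(m+3)\ell}$, the clipped constrained fit satisfies*
$$\|\hat h-h\|_{L^2}\le C\big(\eta+\|b_1\|_{L^2}+\sqrt{\rho\varepsilon}\big).$$

*Proof.* A subscript $N$ denotes empirical norms and inner products. Let $\tilde h$ be the unclipped fit, optimal to within $\varepsilon^2$. Comparing it with the feasible function $h$ gives
$$\|\tilde h-h\|_N^2\le4\|b_0+b_1\|_N^2+8C_1\rho\max_\Psi|\langle\Psi,\zeta\rangle_N|+2\varepsilon^2 .$$

By enlarging $C$, each of the finitely many events below can be given an equal share of the failure probability. Bernstein's inequality and a union bound give
$$\|b_1\|_N^2\le2\|b_1\|_{L^2}^2+C\varepsilon^2,\qquad \max_\Psi\|\Psi\|_N^2\le2B+CB^2\ell/N\le CB.$$
Conditionally on the covariates, the sub-Gaussian tail bound then gives
$$\max_\Psi|\langle\Psi,\zeta\rangle_N|\le C\sqrt{B\ell/N}\le C\varepsilon.$$
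Clipping does not increase the error, so
$$\|\hat h-h\|_N^2\le C\big(\eta^2+\|b_1\|_{L^2}^2+\rho\varepsilon\big).$$

It remains to pass to the population norm. The map $y\mapsto\{\operatorname{clip}(y)-h(x)\}^2$ is $C\rho$-Lipschitz and bounded by $C\rho^2$. Consider the supremum, over feasible coefficients, of its population mean minus its empirical mean. Let $\epsilon_i$ be independent random signs. By symmetrization, contraction and Bernstein's maximal inequality, the supremum has expectation at most
$$C\rho^2\,\mathbb E\max_\Psi\Big|\frac1N\sum_i\epsilon_i\Psi(X_i)\Big|\le C\rho^2\Big(\sqrt{B\ell/N}+B\ell/N\Big)\le C\rho\varepsilon .$$
The bounded differences inequality adds at most $C\rho^2\sqrt{\ell/N}\le C\rho\varepsilon$. ∎

### A.5 Proof of Theorem 4.2

Put $\Delta_v=\theta_v-\hat\theta_v$. We show that each sweep begins with $\hat\theta$ supported on the active patterns and $\max_v|\Delta_v|\le\rho$. This holds initially. We will take $C_4\ge C_3\ge\max(1,2^mL)$, so that $\delta\le\varepsilon\le\min(1,\rho)$ in every sweep.

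Let $\tau_{m+1}=\sqrt{\rho\varepsilon}$. Within a sweep, the induction hypothesis at the start of step $t$ is that $\hat\theta$ is supported on the active patterns and
$$|\Delta_v|\le\rho\quad(|v|\le t),\qquad|\Delta_v|\le2\tau_{t+1}\quad(|v|>t).\tag{1}$$
By Lemma A.2(a) and (b), we can write $f-g=e+b_0$, where
$$e=\sum_{|v|\le t}\Delta_v\Phi_v,\qquad\|e\|_\infty\le C\rho,\qquad\|b_0\|_\infty\le C\tau_{t+1}.$$

**The targets.** Let $E_W$ integrate out the coordinates in $W$ against Lebesgue measure, and define
$$h_U=\prod_{j\in U}(I-E_j)\,e.$$
Then $|h_U|\le C\rho$. Expanding $\prod_{j\in U}\{E_j+(I-E_j)\}$ gives
$$e=\sum_{V\subseteq U}E_{U\setminus V}h_V.\tag{2}$$
We will show that $\hat h_A$ estimates $h_U$ on each slab $A$ over $U$.

**Each target is feasible.** Only patterns whose support contains $U$ contribute to $h_U$. Write such a pattern as $u+v$, where $u$ has support $U$ and $v$ has support outside $U$. Its contribution is
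$$\Delta_{u+v}\,\Phi_v(x)\prod_{j\in U}\{\phi_{u_j}(x_j)-\bar\phi_{u_j}\},\qquad\bar\phi_z=\int_0^1\phi_z .$$
The nodal functions of $I_j$ sum to one on $I_j$. On that interval, therefore,
$$\phi_{u_j}-\bar\phi_{u_j}=\sum_{z\in G\cap I_j}\big(\mathbf 1\{z=u_j\}-\bar\phi_{u_j}\big)\phi_z .$$
Since $|\bar\phi_z|\le C/K$, the absolute values of these coefficients, summed over both $z$ and $u_j$, total at most $C$. For each $u$, Lemma A.2(c) and (1) give
$$\sum_{v:\,|u+v|\le t}K^{-|v|}|\Delta_{u+v}|\le C\rho .$$
Hence $h_U$, restricted to $A$, has an expansion in $\mathcal D(A,t)$ of $\ell_1$ norm at most $C\rho$.

Choose $C_1$ large enough that this norm is at most $C_1\rho$, that $|h_U|\le C_1^2\rho$, and that every product of at most $m$ nodal functions is bounded by $C_1$.

**Consequences of the design.** Averaging (A1) shows that the density of $X_j$ given any subset of the other features lies in $[\kappa,1/\kappa]$. For $|U|=k\le m$, the chain rule then shows that the law $P$ of $X$ has density in $[\kappa^m,\kappa^{-m}]$ relative to
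$$\mu=\mathrm{Leb}_U\otimes P_{-U}.$$
Write $\|\cdot\|_A$ for the $L^2$ norm under $P(\cdot\mid A)$. For $V\subseteq U$ and any function $\psi$ on $A^V$,
$$\|E_{U\setminus V}\psi\|_A\le C\|\psi\|_{A^V}.\tag{3}$$
Indeed, under $\mu$ the function $E_{U\setminus V}\psi$ has the same conditional distribution on $A$ as on $A^V$. Jensen's inequality gives (3) under $\mu$ with constant one, and the density bounds transfer it to $P$.

The density bounds also give $P(A)\ge\kappa^mK^{-k}$. Given $A$, the support of $\Phi_v$ has probability at most $CK^{-|v|}$ whenever $v$ avoids $U$. Each $\Psi\in\mathcal D(A,t)$ therefore satisfies
$$|\Psi|\le B,\qquad\|\Psi\|_A^2\le B,\qquad B=CK^{m-k}.$$
The dictionary has at most $(r+1)^m(1+prK)^m\le e^{C\ell}$ elements.

Let $N$ be the number of batch points in $A$. Its mean is at least $\kappa^mK^{m-k}\ell/\varepsilon^2$. For $C_3$ large, Chernoff's inequality shows that $N$ is at least half its mean, except with probability $e^{-(m+3)\ell}$. On that event $B\ell/N\le C\varepsilon^2$.

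**Induction over layers.** Condition on all earlier batches and on $N$. By (2), for $x\in A$,
$$\mathbb E[R\mid X=x]=h_U(x)+b_0(x)+b_1(x),\qquad b_1=\sum_{V\subsetneq U}E_{U\setminus V}\big(h_V-\hat h_{A^V}\big).$$
Because the earlier fits are clipped, $|b_1|\le C$. For the same reason, the noise in $R$ is $\xi$ plus a conditionally centered variable bounded by $C$. Lemma A.3 and (3) give
$$\|\hat h_A-h_U\|_A\le C\Big(\tau_{t+1}+\sum_{V\subsetneq U}\|\hat h_{A^V}-h_V\|_{A^V}\Big).$$
There are at most $m+1$ layers. So every slab satisfies
$$\|\hat h_A-h_U\|_A\le C\tau_{t+1}.\tag{4}$$

**The update.** Let $|U|=t$. The dictionary now contains only products of nodal functions, so clipping has no effect. On $A$, both $\hat h_A$ and $h_U$ are polynomials in $x_U$ of degree at most $r$ in each coordinate. The conditional law of $X_U$ is comparable to the uniform law on its cell. Equivalence of norms on this polynomial space turns (4) into
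$$\|\hat h_U-h_U\|_\infty\le C\tau_{t+1}.$$

For a pattern $v$ with support $U$,
$$\sum_{V\subseteq U}(-1)^{|U\setminus V|}h_U(v_V,0_{U\setminus V})=\sum_{\operatorname{supp}u=U}\Delta_u\prod_{j\in U}\{\phi_{u_j}(v_j)-\phi_{u_j}(0)\}=\Delta_v .$$
Before thresholding, the updated coefficient is thus within $C\tau_{t+1}$ of $\theta_v$. Choose $C_2\ge\max(C,1)$, so that this error is at most $\tau_t$. Thresholding removes every inactive pattern and leaves error at most $2\tau_t$ on the others. This proves (1) for the next step.

After the sweep, all errors are at most
$$2\tau_0=2C_2^{m+1}\rho/\sqrt{C_3}.$$
Taking $C_3\ge16C_2^{2m+2}$ makes this at most $\rho/2$, which completes the induction over sweeps.

**Sample size and probability.** Batch sizes grow geometrically from sweep to sweep, and $K^m\ell/\delta^2\le Cn$. The number of observations used is therefore at most $CC_3^2n/C_4^2$. This is at most $n$ for a suitable $C_4$. All four constants are bounded by powers of $2s$.

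There are at most $n$ batches and at most $(pK)^m\le(np)^m$ slabs per batch. The total failure probability is at most
$$2(np)^{m+1}e^{-(m+3)\ell}\le1/(np).$$

**Conclusion.** At termination $\rho<C_4\delta$. Lemma A.2 then gives $\|\hat f-f\|_\infty\le CC_4\delta$.

Fix $x$ and $j$, and vary $x_j$ over the interval of length $1/K$ used to define $\partial_j\hat f(x)$. There $\hat f$ is a polynomial of degree at most $r$. It lies within $CC_4\delta$ of the Taylor polynomial of $f$ at $x_j$ of degree $r-1\ge1$. Markov's inequality for polynomials gives
$$|\partial_j\hat f(x)-\partial_jf(x)|\le CC_4K\delta .$$
For $\gamma$ large enough, this proves part 1. Parts 2 and 3 follow from thresholding at $\lambda$. ∎

### A.6 Proof of Theorem 4.3

Here constants do not depend on $s$. Let $\psi\ne0$ be smooth with compact support in $(0,1)$. Choose $\lfloor p/m\rfloor$ disjoint blocks $T$ of $m$ coordinates. For each block and each $k\in\{0,\dots,K-1\}^T$, put
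$$f_{T,k}(x)=aK^{-\alpha}\prod_{j\in T}\psi(Kx_j-k_j).$$
For small $a$, these functions belong to $\mathcal F(s,m)$. Their number $M\ge2$ satisfies
$$\log M\ge c\log(pK)\ge c'(\ell-\log\ell)\ge c'\ell/2.$$

The Kullback–Leibler divergence of each data law from the law under $f=0$ is at most $Ca^2nK^{-2\alpha-m}\le Ca^2\ell$. Choose $a$ so that this is at most $(\log M)/10$. Fano's inequality states that the average error probability $P_e$ of any test satisfies
$$H_2(P_e)+P_e\log(M-1)\ge0.9\log M,$$
where $H_2$ is the binary entropy in natural logarithms. This forces $P_e\ge1/4$ for every $M\ge2$.

For any two of these functions, there is a point where the first has a partial derivative of size at least $cK^{1-\alpha}$ and the second vanishes in a neighborhood. If their blocks agree, this follows from disjointness of supports. Otherwise, set the coordinates in the second block to zero.

So no output $\hat S(\cdot)$ can be successful for both, and a successful selection rule identifies the function. The functions are also separated by $cK^{-\alpha}$ in supremum norm, and their gradients by $cK^{1-\alpha}$. This gives the remaining claims. ∎

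### A.7 Lower bounds for a single neighborhood

Here constants may depend on $s$, $\alpha$ and $L$, and for Theorem 4.5 also on $p$ and $\sigma$.

Both proofs use the same device. A *term* assigns letters from a finite alphabet to at most $s$ coordinates. A family of terms is *unambiguous* if any two assign different letters to some common coordinate. Let $F$ be the indicator that a word satisfies some term.

For each letter $y$, choose a smooth 1-periodic function $\psi_y:\mathbb R\to[0,1]$ that equals one on an interval, called its *plateau*. Choose their closed supports within $[0,1]$ to be disjoint and inside $(0,1)$. For an integer $K\ge1$, define
$$f(x)=H\sum_{\text{terms }y}\ \prod_{j\in\operatorname{dom}y}\psi_{y_j}(Kx_j),\qquad H=aK^{-\alpha}.\tag{5}$$
Near any point at most one summand is nonzero. Hence $f\in\mathcal F(s,s)$ for a small $a$ that does not depend on $K$. When every $Kx_j$ lies in a plateau, $f(x)$ equals $H$ times the value of $F$ on the corresponding word.

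*Proof of Theorem 4.4.*

**The terms.** Arrange $d$ coordinates in columns of heights $s,s-1,\dots,1$. The letters are $0$, $*$, and tuples of pointers, including the empty tuple. A term chooses a column $i$ and one entry in each earlier column. It assigns $0$ to those entries, the tuple pointing to them to one entry of column $i$, and $*$ to the rest of column $i$.

Each term has $(s-i+1)+(i-1)=s$ coordinates. Two terms for the same column disagree on that column. Two terms for different columns disagree on the earlier one, where only one of them has a zero. So the family is unambiguous.

Suppose the entries are revealed in any order. Answer $*$ each time, except that the last entry revealed in a column is $0$. Until all $d$ entries are revealed, both values of $F$ remain possible. Filling the remaining entries with zeros gives $F=0$. Completing the first unfinished column with stars and one tuple pointing to the earlier zeros gives $F=1$.

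**Cubes without corners.** Take an even $K\le CN^{1/d}$ with $(K/2)^d\ge2^{d+1}N$, and define $f$ by (5). Fix the coordinates beyond the first $d$. Divide $[0,1]^d$ into open cubes of side $2/K$. The leaves have at most $2^dN$ corners, so at least half of the cubes contain no corner of a leaf.

Fix such a cube. For each coordinate, each of its two periods, and each letter, choose one point in the corresponding plateau. This defines a product grid of bounded size.

Walk down the tree. If a split does not cut the cube, follow the side containing the cube. If it does, reveal that coordinate by the rule above, unless it is already revealed, and follow the first-period grid point for its letter.

The leaf reached contains every point of the cube that agrees with the revealed coordinates. If all $d$ coordinates had been revealed, this leaf would have a corner in the cube. So $F$ takes both values on the completions, and two completions with different values differ in just one unrevealed coordinate.

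Along the corresponding line, $f$ alternates between $0$ and $H$ at four grid points of the leaf, while $g$ is monotone. Hence $|g-f|\ge H/2$ at some grid point.

This holds for every choice of grid. Choose its coordinates independently and uniformly from their plateaus. Each grid point is then uniform on a fixed fraction of the cube, so $|g-f|\ge H/2$ on at least a fixed fraction of the cube. Summing over cubes and integrating over the other coordinates gives
$$\|g-f\|_{L^2}^2\ge cH^2\ge c'N^{-2\alpha/d}.\qquad∎$$

*Proof of Theorem 4.5.*

**The terms.** Put $k=\lfloor s/9\rfloor$, and take $k$ buckets of $2k-1$ coordinates each. For every ordered pair $i\ne j$, choose an independent uniform ordering $\pi_{ij}$ of bucket $i$. For a $k$-subset $T$ of bucket $i$, let $R_{ij}(T)$ be the first position in $\pi_{ij}$ occupied by $T$.

We have $P\{R_{ij}(T)>t\}\le2^{-t}$, so $\mathbb E(3/2)^{R_{ij}(T)}\le3$. The probability that $\sum_{j\ne i}R_{ij}(T)>8k$ for some $(i,T)$ is at most
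$$k\,4^k3^k(2/3)^{8k}<1.$$
Fix orderings for which this does not happen.

The term $(i,T)$ assigns its own name to every coordinate in $T$. In each other bucket $j$, it assigns $0$ to the first $R_{ij}(T)$ coordinates of $\pi_{ji}$. It has at most $9k\le s$ coordinates.

Two terms from one bucket conflict because their subsets intersect. For terms $(i,T)$ and $(j,T')$ with $R_{ij}(T)\ge R_{ji}(T')$, the first assigns $0$ to a member of $T'$. So the family is unambiguous.

The all-zero word has $F=0$. Any set of fewer than $d=k^2$ coordinates misses a $k$-subset of some bucket. Hence some word that is zero on that set has $F=1$.

**Wide boxes have no good linear model.** Define $f_n$ by (5) with $K=\lceil n^{1/(2\alpha+d)}\rceil$. Consider queries $x$ for which every $Kx_j$ lies in the middle third of a plateau of $0$. These form a set of volume at least $c$.

Call a side of a box *narrow* if its length is less than $4/K$. Let $B\ni x$ be a box of positive volume with fewer than $d$ narrow sides. For affine $g$, put
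$$E(B,g)=B\cap\big(\{f_n=0,\ g\ge H/2\}\cup\{f_n=H,\ g<H/2\}\big).$$
We claim that $\operatorname{vol}E(B,g)\ge c\operatorname{vol}B$.

By the property of the terms just proved, there are two words that are zero on all narrow sides, differ in only one coordinate $j$, and have different values of $F$. The side in direction $j$ is not narrow. A fixed fraction of each narrow side lies in a plateau of $0$. A fixed fraction of every other side lies in the plateaus of any prescribed letter. So, on a fixed fraction of the lines through $B$ in direction $j$, the other coordinates spell the common part of the two words.

On such a line, $\mathbf 1\{g\ge H/2\}$ changes at most once. In all but one of the complete periods, one of the two plateaus therefore lies in $E(B,g)$. These periods cover at least a quarter of the side, which proves the claim.

The boxes and the sets $E(B,g)$ form classes whose VC dimension is bounded in terms of $p$. By the relative VC inequalities (Vapnik, 1998), with probability at least $1-1/n$, every such set of volume at least $C\log n/n$ has empirical measure within a factor of two of its volume.

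On this event, consider any box $B\ni x$ with fewer than $d$ narrow sides and volume at least $C'\log n/n$. For every affine $g$, the average of $(f_n-g)^2$ over the training points of $B$ is at least $cH^2$.

**The other boxes hold few points.** Every other box containing $x$ lies in
$$Z=\big\{z:|z_j-x_j|\le4/K\text{ for at least }d\text{ indices }j\big\}\cup\Big\{z:\prod_j|z_j-x_j|\le\frac{C'\log n}n\Big\}.$$
Its volume is at most $CK^{-d}+C(\log n)^p/n\le C''K^{-d}$. By Chernoff's inequality, $Z$ contains at most $2C''nK^{-d}$ training points with probability tending to one.

Write a box attention $w$ as a mixture over boxes. If the boxes of the first kind receive at least half of the mixture, the misfit term of $\mathcal R(w)$ is at least $cH^2/2$. Otherwise $w$ puts at least half its mass on $Z$, and Cauchy–Schwarz gives $\sum_iw_i^2\ge cK^d/n$. Both bounds are of order $n^{-2\alpha/(2\alpha+d)}$. ∎

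### A.8 Scope and limitations

Theorem 4.2 concerns a new procedure, whose tuning uses $s$, $m$, $\alpha$, $L$, $\sigma$ and $\kappa$. Its rate is sharp in $n$ and $p$, but the power of $s$ is not optimized. The signal must be smooth and locally sparse everywhere, so jumps between subgroups are excluded. The procedure has not been tested numerically.

The lower bounds are worst-case statements, with functions that depend on $n$ or $N$. Theorem 4.4 requires one linear model per leaf. It covers the hard-attention estimator of Craig, Chatterjee and Tibshirani (2025) when features are scaled by their training range, whereas their version also includes the query in that range. Theorem 4.5 bounds the misfit and variance of neighborhoods. It does not rule out an accurate prediction obtained through cancellation of biases within a poorly fitting neighborhood.

## References

Agarwal, A., Negahban, S. and Wainwright, M. (2012). Stochastic optimization and sparse statistical recovery. *NeurIPS*.

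Ausset, G., Clémençon, S. and Portier, F. (2021). Nearest neighbour based estimates of gradients. *AISTATS*.

Balodis, K., Ben-David, S., Göös, M., Jain, S. and Kothari, R. (2021). Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*.

Bertin, K. and Lecué, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electronic Journal of Statistics* 2.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Craig, E., Chatterjee, S. and Tibshirani, R. (2025). Supervised learning with in-context prediction. arXiv:2512.09912.

Craig, E., Huang, Y. and Panigrahi, S. (2026). Interpretable AI with local distillation. arXiv:2608.23538.

Göös, M., Pitassi, T. and Watson, T. (2015). Deterministic communication vs. partition number. *FOCS*.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10.

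Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics* 49.

Jeong, S. and Ročková, V. (2023). The art of BART. *Journal of Machine Learning Research* 24.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Kohler, M., Krzyżak, A. and Langer, S. (2022). Estimation of a function of low local dimensionality by deep neural networks. *IEEE Transactions on Information Theory* 68.

Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. *Annals of Statistics* 36.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Pabbaraju, C. (2026). Optimal unambiguous DNFs and Alon–Saks–Seymour. Preprint (cited from memory).

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models. *AISTATS*.

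Vapnik, V. (1998). *Statistical Learning Theory*. Wiley.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics* 43.
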